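\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}
\numberwithin{equation}{section}

\begin{document}

\title{The exponent $3/10$ in small time attainability\\ and a characterisation of ellipsoidal control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an affine system with $C^3$ vector fields and controls in the Euclidean ball, we study the modulus of continuity of the minimum time function at a boundary point of a target bounded by a $C^4$ hypersurface. Soravia proved, under further conditions on the vector fields, that a H\"older exponent larger than $1/3$ at the point improves to $1/2$. We determine how far such improvements go. Up to constants, the modulus is one of $r$, $r^{1/2}$, $r^{1/3}$, $r^{3/10}$, $(r/|\log r|)^{1/4}$, or else it is at least $r^{1/4}$. These five moduli, and every power $r^s$ with $0<s\leq1/4$, occur for polynomial data with four states and two controls. The gap between $3/10$ and $1/3$ depends on the shape of the control set: among smooth convex bodies with positive curvature, in dimension at least two, ellipsoids are the only ones for which an exponent larger than $3/10$ always improves to $1/3$.
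\end{abstract}

\subjclass{Primary 93B05; Secondary 49N60, 49L20, 52A20.}

\section{Introduction}

We consider the nonlinear affine control system
\begin{equation}\label{eqsys}
\left\{\begin{array}{l}\dot x_t=\sigma_0(x_t)+\sum_{i=1}^m a^i_t\,\sigma_i(x_t),\\
x_0\in\R^n,\end{array}\right.
\end{equation}
where the vector fields are of class $C^3$ and the control is measurable, with values in a compact convex set $A\subset\R^m$. Except in Section 5, $A$ is the closed Euclidean unit ball. The target is $\mathcal T=\{x:u(x)\leq0\}$, with $u\in C^4(\R^n)$, and $\bar x$ is a point such that $u(\bar x)=0$ and $\nabla u(\bar x)\neq0$. Let $T(x)$ be the minimum time needed to reach $\mathcal T$ from $x$, and put
$$\omega(r)=\sup\{T(x):|x-\bar x|\leq r\}\in[0,+\infty].$$
The target is small time locally attainable at $\bar x$ when $\omega(r)\to0$ as $r\to0+$. The usual quantitative form of this property is the estimate
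\begin{equation}\label{eqholder}
T(x)\leq C|x-\bar x|^s\quad\mbox{in a neighborhood of }\bar x.
\end{equation}
When (\ref{eqholder}) holds for some $s>0$, we call the supremum of these $s$ the optimal exponent at $\bar x$.

Estimates of this kind tend to improve by themselves. A bound on $T$ by a power larger than $1/2$ of the distance from the target forces the Petrov condition, and hence a Lipschitz bound, see \cite{bf,bfs}. At second order, Soravia \cite[Section 5]{so} studied (\ref{eqsys}) when all the vector fields are tangent to $\partial\mathcal T$ at $\bar x$ and the drift satisfies $\nabla(\nabla u\cdot\sigma_0)\cdot\sigma_0(\bar x)\leq0$. Using a necessary condition of Bardi, Feleqi and Soravia \cite{bfs}, he showed that (\ref{eqholder}) with $s\in(1/3,1/2]$ implies one of his sufficient conditions, and therefore (\ref{eqholder}) with $s=1/2$. He also proposed extending his Hamiltonian method to higher orders, and obtained in \cite{so2} sufficient conditions for each exponent $1/k$, $k$ an integer. It is natural to ask whether the optimal exponent is always of that form and, if not, which gaps remain.

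We answer this question, with no tangency assumption and no condition on the drift. Theorem \ref{thmmain} states that either $\omega(r)\geq cr^{1/4}$ for small $r$, or $\omega(r)$ is comparable to one of
\begin{equation}\label{eqlist}
r,\qquad r^{1/2},\qquad r^{1/3},\qquad r^{3/10},\qquad\Big(\frac r{|\log r|}\Big)^{1/4}.
\end{equation}
We realise these five moduli, and every $r^s$ with $0<s\leq1/4$, rational or not, with polynomial data and $n=4$, $m=2$. The set of optimal exponents is thus exactly
\begin{equation}\label{eqspectrum}
\Big(0,\frac14\Big]\cup\Big\{\frac3{10},\ \frac13,\ \frac12,\ 1\Big\}.
\end{equation}
Below the gap found in \cite{bfs,so} there are precisely two more, and they are separated by the isolated exponent $3/10$.

The gaps above $1/3$ follow from Taylor's formula. The two new ones do not: they express a bound on how degenerate the second order term can be, as a functional of the control, once it is nonnegative. This bound is special to the ball. We prove in Theorem \ref{thmrigid} that if $m\geq2$ and $A$ is a convex body whose boundary is smooth and positively curved, then the implication
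$$\mbox{(\ref{eqholder}) for some }s>3/10\quad\Longrightarrow\quad\mbox{(\ref{eqholder}) for }s=1/3$$
holds for all systems and targets if and only if $A$ is an ellipsoid. All our results concern the pointwise estimate (\ref{eqholder}). We do not classify the stronger estimates in which $|x-\bar x|$ is replaced by the distance from the target.

Sufficient conditions of higher order for attainability in the presence of a drift were also given by Krastanov and Quincampoix \cite{kq} and by Marigonda and Rigo \cite{mr}. For the different problem of local controllability at an equilibrium, Kawski \cite{ka} showed that variations with a fixed number of switches are not enough, and variations of noninteger order are used for instance by Beauchard and Marbach \cite{bm}. Our proofs borrow several ideas. We parametrise trajectories by a light cone coordinate, as is customary in relativity, and this makes the second order term a quadratic polynomial on a sphere of a Hilbert space. We then use Finsler's lemma, also known as the S-lemma, see \cite{pt}. In finite dimension, error bounds with exponent $1/2$ or $1/4$ for a quadratic polynomial on a ball are due to Jiang and Li \cite{jl}, and Proposition \ref{propsphere} rests on the same geometry. The logarithm in (\ref{eqlist}) comes from a case which has no finite dimensional counterpart and is caused by a switch. Logarithmic singularities of the extremal flow at switches, for controls in a disc, were found by Caillau, F\'ejoz, Orieux and Roussarie \cite{cfor}. Finally, Section 5 uses a form of Mukhopadhyaya's theorem on circumscribed osculating conics, see \cite{tu}, and Example \ref{exreal} is modelled on Hardy's inequality.

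Below, $c$ and $C$ are positive constants that depend only on the data and may change from line to line. We write $f\asymp g$ if $cg\leq f\leq Cg$ for all small positive values of the variable. Integrals without limits are over $[0,1]$.

Section 2 reduces the problem to one on iterated integrals and settles the nondegenerate cases. Section 3 describes the nonnegative second order terms. Section 4 contains the classification, Section 5 deals with other control sets, and Section 6 gives the examples.

\section{Preliminaries}

We measure how deeply the trajectories issued from $\bar x$ enter the target by
$$D(t)=\sup\{-u(x_s):0\leq s\leq t,\ x_\cdot\mbox{ solves (\ref{eqsys}) with }x_0=\bar x\}\geq0.$$
Up to constants, $D$ and $\omega$ are inverse to each other. This holds for any compact $A$.

\begin{lem}\label{lemdepth}
There are $c,C>0$ such that, for all small $r,t>0$,
$$D(t)>Cr\ \Longrightarrow\ \omega(r)\leq t,\qquad D(t)<cr\ \Longrightarrow\ \omega(r)\geq t.$$
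\end{lem}
\begin{proof}
Let $x_\cdot$ and $x'_\cdot$ use the same control and start at $\bar x$ and $x'$, where $|x'-\bar x|\leq r$. For $s\leq t$, Gronwall's inequality gives $x'_s-x_s=x'-\bar x+O(rt)$. Hence
$$u(x'_s)=u(x_s)+\nabla u(\bar x)\cdot(x'-\bar x)+O(r(r+t)),$$
uniformly in the control. The first implication follows. For the second one take $x'=\bar x+r\nabla u(\bar x)/|\nabla u(\bar x)|$.
\end{proof}

\subsection{Third order Hamiltonians}

A \emph{path} is an absolutely continuous map $X=(X^0,\dots,X^m):[0,1]\to\R^{m+1}$ with $X(0)=0$. It is \emph{admissible} if $\dot X$ belongs almost everywhere to the cone
$$\mathcal K=\{Y\in\R^{m+1}:Y^0\geq|(Y^1,\dots,Y^m)|\},$$
and then $X^0(1)$ is its \emph{duration}. Up to a monotone change of parameter, the admissible paths of duration $\tau$ are the primitives of $(1,a_\cdot)$, where $a_\cdot$ is a control on $[0,\tau]$. We denote by $\mathcal X$ the set of admissible paths of duration at most one.

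Let $H_i=\sigma_i\cdot\nabla$. We call $L(X)$, $Q(X)$, $R(X)$ the values, for $k=1,2,3$ respectively, of
$$\sum_{i_1,\dots,i_k=0}^mH_{i_1}\cdots H_{i_k}u(\bar x)\int_{0<s_1<\dots<s_k<1}dX^{i_1}(s_1)\cdots dX^{i_k}(s_k).$$
These iterated integrals do not depend on the parametrisation. If we apply the fundamental theorem of calculus four times along the trajectory from $\bar x$ associated with the path $tX$, we find that the value of $u$ at its end point is
\begin{equation}\label{eqtaylor}
tL(X)+t^2Q(X)+t^3R(X)+O(t^4),\quad\mbox{uniformly for }X\in\mathcal X.
\end{equation}
This is the Chen--Fliess expansion. It determines the size of $D$, unless $L\equiv0$ and
\begin{equation}\label{eqH}
\mbox{on admissible paths, }Q\geq0,\mbox{ and }R\geq0\mbox{ wherever }Q=0.\tag{H}
\end{equation}

\begin{prop}\label{propeasy}
If $L\not\equiv0$ or (\ref{eqH}) fails, then either $D(t)\asymp t^k$ for some $k\in\{1,2,3\}$, or $D(t)=O(t^4)$.
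\end{prop}
\begin{proof}
Suppose first that $L\equiv0$. By (\ref{eqtaylor}), $D(t)\asymp t^2$ if $Q$ is negative at some admissible path. Otherwise there is an admissible path with $Q=0$ and $R<0$, and $D(t)\asymp t^3$.

Now let $L\not\equiv0$, and put $l_0=H_0u(\bar x)$, $l=(H_iu(\bar x))_{i=1,\dots,m}$. If $l_0<|l|$ then $D(t)\asymp t$. If $l_0>|l|$ then $D(t)=0$ for small $t$. It remains to consider $l_0=|l|>0$. Let $e=-l/|l|$ and write a control on $[0,1]$ as $a=(1-\lambda)e+v$, with $v(s)\perp e$. The constraint $|a|\leq1$ reads $|v|^2+\lambda^2\leq2\lambda$. Thus, with $\bar\lambda=\int\lambda\,ds$, we have $\|a-e\|_2^2\leq2\bar\lambda$ and
$$L=l_0\bar\lambda,\qquad Q=Q_0+\int g\cdot v\,ds+O(\bar\lambda),\qquad R=R_0+O(\bar\lambda^{1/2}),$$
where $Q_0,R_0$ are constants and $g:[0,1]\to e^\perp$ is a fixed bounded function. Since $t^3\bar\lambda^{1/2}\leq t^2\bar\lambda+t^4$, formula (\ref{eqtaylor}) becomes
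$$u(x_t)=t(l_0+O(t))\bar\lambda+t^2\int g\cdot v\,ds+Q_0t^2+R_0t^3+O(t^4).$$
We use $\bar\lambda\geq\|v\|_2^2/2$ and minimise in $v$, obtaining
$$u(x_t)\geq Q_0t^2+\Big(R_0-\frac{\|g\|_2^2}{2l_0}\Big)t^3-Ct^4.$$
Equality holds up to $O(t^4)$ for $v=-tg/l_0$, $\lambda=1-\sqrt{1-|v|^2}$. The conclusion follows according to the signs of the two coefficients.
\end{proof}

\section{The second order term}

When $L\equiv0$, (\ref{eqtaylor}) gives
\begin{equation}\label{eqphi}
D(t)=t^2\Phi(t)+O(t^4),\qquad\Phi(t):=\sup_{X\in\mathcal X}\{-Q(X)-tR(X)\}.
\end{equation}
We study $\Phi$ for arbitrary linear combinations $Q$ and $R$ of iterated integrals, of order two and three, which satisfy (\ref{eqH}). By homogeneity, for $\lambda>0$,
\begin{equation}\label{eqscaling}
\sup_{X\in\lambda\mathcal X}\{-Q(X)-tR(X)\}=\lambda^2\Phi(\lambda t).
\end{equation}
We use on $\R^{m+1}$ the coordinates
$$\xi=\frac{X^0+X^1}2,\qquad z=\frac{(X^2,\dots,X^m)}2,\qquad w=\frac{X^0-X^1}2,$$
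in which
\begin{equation}\label{eqcone}
\mathcal K=\{(\xi,z,w):\xi\geq0,\ w\geq0,\ |z|^2\leq\xi w\}.
\end{equation}
The end point of a path is written $X(1)=(\xi_1,z_1,w_1)$.

\begin{lem}\label{lemnormal}
Without changing $\Phi$ or losing (\ref{eqH}), we may assume that $m\geq3$ and that:

\noindent(i) for every control there is a control with $|a|\equiv1$ which has the same duration and gives the same values to $Q$ and $R$;

\noindent(ii) for some quadratic form $S$, number $E\geq0$, vector $b$ and skew symmetric matrix $M$,
\begin{equation}\label{eqnormal}
Q(X)=S(X(1))+E\int\xi\,dw+\int\xi\,b\cdot dz+\int Mz\cdot dz.
\end{equation}
\end{lem}
\begin{proof}
We add to the control one or two components on which $Q$ and $R$ do not depend, so that $m$ becomes odd. The new unit ball and the new unit sphere both project onto the old ball. So $\Phi$ and (\ref{eqH}) are unchanged and (i) holds.

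After an integration by parts, $Q(X)$ is a quadratic form in $X(1)$ plus $\int\Omega(X,dX)$, with $\Omega$ bilinear and skew symmetric. For a unit vector $e\in\R^m$, let $V(e)\in e^\perp$ represent the functional $e'\mapsto\Omega((1,e),(0,e'))$ on $e^\perp$. Then $V$ is a continuous tangent field on a sphere of even dimension, so it vanishes somewhere. After a rotation of the controls it vanishes at $(-1,0,\dots,0)$. This says that $\Omega$ does not couple $z$ with $w$, and a further integration by parts gives (\ref{eqnormal}).

Finally, the time reversal $X(s)\mapsto X(1)-X(1-s)$ maps $\mathcal X$ onto itself and reverses the order of the indices in each iterated integral. Composing $Q$ and $R$ with it changes $\Omega$ into $-\Omega$. We can therefore arrange that $E\geq0$.
\end{proof}

Consider the Hilbert space $\mathcal H=\R\times L^2(0,1;\R^{m-1})$, with elements $h=(\xi_1,v)$, and let
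$$\eta(h)=\|h\|^2-\xi_1,\qquad\Sigma=\{h:\eta(h)=0\}.$$
This is the sphere of centre $o=(1/2,0)$ and radius $1/2$. If $h\in\Sigma$ and $h\neq0$, then $\xi_1>0$ and we define an admissible path $X_h$ by
$$\xi(s)=\xi_1s,\qquad z(s)=\int_0^sv,\qquad w(s)=\frac1{\xi_1}\int_0^s|v|^2.$$
For $h=0$ we let $X_h$ be the segment from the origin to $(0,0,1)$. In both cases $X_h$ has duration one and ends at $Y(h):=(\xi_1,\int v\,ds,1-\xi_1)$. By (\ref{eqnormal}), $Q(X_h)=q(h)$, where
\begin{equation}\label{eqq}
q(h)=S(Y(h))+E\int s|v|^2ds+\xi_1\int s\,b\cdot v\,ds+\int Mz\cdot v\,ds.
\end{equation}
The advantage of this parametrisation is that $q$ is a continuous polynomial of degree at most two on all of $\mathcal H$.

\begin{lem}\label{lemsphere}
There is a Lipschitz function $\rho:\mathcal H\to\R$ such that $R(X_h)=\rho(h)$ on $\Sigma$. For each $h_0\in\mathcal H$ there is a Lipschitz function $\ell$, positively homogeneous of degree one, such that
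\begin{equation}\label{eqrho}
\rho(h_0+h')=\rho(h_0)+\ell(h')+O(\|h'\|^2),\qquad h'\in\mathcal H.
\end{equation}
Moreover
\begin{equation}\label{eqphisphere}
\Phi(t)=\max\Big\{0,\ \sup_\Sigma(-q-t\rho)\Big\}.
\end{equation}
\end{lem}
\begin{proof}
For $h\in\Sigma\setminus\{0\}$ write $h/\|h\|=(\alpha,y)$. Then $\alpha=\sqrt{\xi_1}=\|h\|$ and $\dot X_h=(\alpha^2,\alpha y,|y|^2)$. The third order iterated integral with three factors $dw$ equals $(1-\alpha^2)^3/6$. Every other one is $\alpha$ times a continuous polynomial in $(\alpha,y)$. Therefore
$$R(X_h)=\kappa+\|h\|\,\Gamma(h/\|h\|),$$
where $\Gamma$ is a continuous polynomial on $\mathcal H$ and $\kappa$ is the value of $R(X_h)$ at $h=0$. We take the right hand side as the definition of $\rho$ on $\mathcal H$, with $\rho(0)=\kappa$. This function is Lipschitz, and smooth away from the origin. If $h_0\neq0$, (\ref{eqrho}) holds with $\ell=D\rho(h_0)$. If $h_0=0$, it holds with $\ell=\rho-\kappa$.

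If $-Q(X)-tR(X)>0$ then $R(X)<0$, and dilating $X$ increases this quantity. So the positive values in (\ref{eqphi}) only require paths of duration one. By Lemma \ref{lemnormal}(i) we may take $|a|\equiv1$. By density in $L^1$ we may also take $a$ piecewise constant and never equal to $(-1,0,\dots,0)$. The corresponding path satisfies $\dot\xi>0$ and $|\dot z|^2=\dot\xi\dot w$, and it becomes some $X_h$ when it is parametrised proportionally to $\xi$. This proves (\ref{eqphisphere}).
\end{proof}

The next result is the key step.

\begin{prop}\label{propstructure}
At least one of the following holds.

\noindent(i) $\inf_\Sigma q>0$.

\noindent(ii) There is a closed affine subspace $\Pi\subset\mathcal H$ such that $c\dist(h,\Pi)^2\leq q(h)\leq C\dist(h,\Pi)^2$ for all $h\in\Sigma$.

\noindent(iii) There are linear coordinates $(\xi,z,w)$ on $\R^{m+1}$, in which $\mathcal K$ is still given by (\ref{eqcone}), and a matrix $\Lambda$ such that
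\begin{equation}\label{eqswitch}
Q(X)=E\int\xi\,dw+|\Lambda X(1)|^2,\qquad E>0.
\end{equation}
\end{prop}
\begin{proof}
1. We first find $\mu\in\R$ such that $P:=q+\mu\eta\geq0$ on $\mathcal H$. This is Finsler's lemma, and we recall its proof. Let $\eta(h_-)<0<\eta(h_+)$. The line through $h_-$ and $h_+$ meets $\Sigma$ at two points. Choose an affine parameter $\lambda$ on the line so that these points are $\lambda=0,1$. On the line, $\eta$ is a positive multiple of $\lambda(\lambda-1)$, and so $q=q_0(1-\lambda)^2+q_1\lambda^2+\nu\eta$ for some $\nu\in\R$. Here $q_0,q_1\geq0$, being values of $q$ on $\Sigma$. Hence
$$q(h_-)/\eta(h_-)\leq\nu\leq q(h_+)/\eta(h_+).$$
It is then enough to take $-\mu$ between $\sup_{\eta<0}q/\eta$ and $\inf_{\eta>0}q/\eta$.

Write $P(h)=\langle Fh,h\rangle+2\langle f,h\rangle+P(0)$, with $F$ self-adjoint. Since $P\geq0$, we have $F\geq0$ and $f\perp\ker F$. The map $v\mapsto z$ is compact in $L^2$. So by (\ref{eqq}) the operator $F$ is a compact perturbation of
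$$(\xi_1,v)\mapsto(\xi_1,(\mu+Es)v).$$
Testing $F\geq0$ on an orthonormal sequence of functions $v$ supported near $s=0$, we see that $\mu\geq0$.

2. Suppose that $F$ has closed range. Then $f$ is in the range, so $P$ has a minimum point $h_*$ and $P(h)=P(h_*)+\langle F(h-h_*),h-h_*\rangle$. Moreover $F$ is coercive on $(\ker F)^\perp$. As $P=q$ on $\Sigma$, we get (i) if $P(h_*)>0$, and (ii) with $\Pi=h_*+\ker F$ otherwise. This applies when $\mu>0$, because $F$ is then a Fredholm operator.

3. Let $\mu=0$, so that $q\geq0$ on $\mathcal H$. If $\zeta:[0,1]\to\R^{m-1}$ is smooth and vanishes near $0$, then $z_\varepsilon(s)=\zeta(s^\varepsilon)$ satisfies
\begin{equation}\label{eqcheap}
\int s|\dot z_\varepsilon|^2ds=\varepsilon\int s|\dot\zeta|^2ds,\qquad z_\varepsilon(1)=\zeta(1).
\end{equation}
Take $\zeta$ with compact support in $(0,1)$, test $F\geq0$ on $(0,\dot z_\varepsilon)$ and let $\varepsilon\to0$. We get $\int M\zeta\cdot d\zeta\geq0$. The integral changes sign when the loop $\zeta$ is reversed, so it vanishes for all loops and $M=0$.

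If $E=0$ and $\int v\,ds=0$, the function $\lambda\mapsto q(1,\lambda v)$ is affine and nonnegative, so $\int s\,b\cdot v\,ds=0$. Thus $b=0$, the operator $F$ has finite rank, and step 2 applies.

If $E>0$, put $\beta=b/(2E)$ and
$$z'=z+\beta\xi,\qquad w'=w+2\beta\cdot z+|\beta|^2\xi,\qquad S'=S-E|\beta|^2\xi^2/2.$$
We have $\xi w'-|z'|^2=\xi w-|z|^2$, and $\mathcal K$ keeps the form (\ref{eqcone}) in the coordinates $(\xi,z',w')$. Formulas (\ref{eqnormal}) and (\ref{eqq}) become
$$Q(X)=E\int\xi\,dw'+S'(X(1)),\qquad q(h)=E\int s|v+\beta\xi_1|^2ds+S'(Y(h)).$$
Choose $v=\dot z_\varepsilon-\beta\xi_1$. By (\ref{eqcheap}) the last integral can be made arbitrarily small, while $Y(h)$ is any prescribed point of the hyperplane $\xi+w=1$. Hence $S'\geq0$ on this hyperplane, and everywhere by homogeneity and continuity. This gives (iii).
\end{proof}

\section{Affine systems with controls in a ball}

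We now estimate $\Phi$ in each case of Proposition \ref{propstructure}, always under (\ref{eqH}). The exponent $3/10$ can arise only when $\Pi$ is tangent to $\Sigma$.

\begin{prop}\label{propsphere}
In cases (i) and (ii), either $\Phi(t)=O(t^2)$ or $\Phi(t)\asymp t^{4/3}$.
\end{prop}
\begin{proof}
By (\ref{eqphisphere}), $\Phi(t)=O(t^2)$ as soon as
\begin{equation}\label{eqsqrt}
\rho\geq-C\sqrt q\quad\mbox{on }\Sigma.
\end{equation}
This is clear in case (i), so we may assume (ii) and $\inf_\Sigma q=0$. Let $h_0$ be the projection of $o$ on $\Pi$. Put $\Pi=h_0+N$ and $\delta=\|h_0-o\|$, and note that $\delta\leq1/2$. Decompose $h\in\Sigma$ as $h=h_0+h'+h''$, with $h'\in N$ and $h''\perp N$. Then $q(h)$ is comparable to $\|h''\|^2$. From $\|h'\|^2+\|h_0-o+h''\|^2=1/4$ we get
\begin{equation}\label{eqpyth}
\big|\,\|h'\|^2-(1/4-\delta^2)\big|\leq C\|h''\|\leq C\sqrt{q(h)}.
\end{equation}

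1. Let $\delta<1/2$. Then $N\neq\{0\}$, since $\inf_\Sigma q=0$. By (\ref{eqpyth}), $\|h'\|$ differs from $(1/4-\delta^2)^{1/2}$ by at most $C\sqrt{q(h)}$. So $h$ is within $C\sqrt{q(h)}$ of $\Pi\cap\Sigma$. On this set $q=0$, hence $\rho\geq0$ by (\ref{eqH}). As $\rho$ is Lipschitz, (\ref{eqsqrt}) follows.

2. Let $\delta=1/2$. Now $h_0\in\Pi\cap\Sigma$, so $\rho(h_0)\geq0$. Also $\|h'\|^2\leq C\sqrt{q(h)}$, and (\ref{eqrho}) gives
$$\rho(h)=\rho(h_0)+\ell(h')+O\big(\sqrt{q(h)}\big).$$
If $\rho(h_0)>0$, or if $\ell\geq0$ on $N$, then $\rho(h_0)+\ell(h')\geq-C\|h'\|^2$ and (\ref{eqsqrt}) holds again.

Otherwise $\rho(h_0)=0$ and $\ell(e)<0$ for a unit vector $e\in N$. We have $\rho\geq-Cq^{1/4}$ on $\Sigma$, which gives $\Phi(t)\leq Ct^{4/3}$. On the other hand, for small $\theta>0$ the point
$$h=o+\sqrt{1-4\theta^2}\,(h_0-o)+\theta e\in\Sigma$$
has $h'=\theta e$ and $\|h''\|\leq C\theta^2$. Thus $-q(h)-t\rho(h)\geq ct\theta-C\theta^4$. Taking for $\theta$ a small multiple of $t^{1/3}$, we get $\Phi(t)\geq ct^{4/3}$.
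\end{proof}

In case (iii) we work in the coordinates of (\ref{eqswitch}) and write
$$J=J(X)=\int\xi\,dw=\int(w_1-w)\,d\xi.$$
For $Y=(\xi,z,w)$, let $G(Y)$ be the value of $R$ on the broken line with vertices $0$, $(0,0,w)$, $(0,z,w)$, $Y$. Then $G$ is a cubic form. The broken line is not admissible when $z\neq0$, but it approximates the admissible paths on which $J$ is small.

\begin{lem}\label{lemlog}
Let $\varphi(s)=(s\log(2+1/s))^{1/2}$, $\varphi(0)=0$. Every admissible path with $\xi_1+w_1\leq2$ satisfies
$$\int|dz|\leq C\varphi(J),\qquad|R(X)-G(X(1))|\leq C\sqrt J.$$
\end{lem}
\begin{proof}
Choose $s_*$ such that $\xi(s_*)=w_1-w(s_*)$. The square of this number is at most $\int_{s_*}^1\xi\,dw\leq J$. Let $\varepsilon>\sqrt J$. Since $|\dot z|^2\leq\dot\xi\dot w$, the Cauchy--Schwarz inequality gives
$$\Big(\int_{s_*}^1|dz|\Big)^2\leq\int_{s_*}^1(\xi+\varepsilon)\,dw\int_{s_*}^1\frac{d\xi}{\xi+\varepsilon}\leq2\varepsilon^2\log(1+2/\varepsilon).$$
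The same bound holds on $[0,s_*]$, with the weight $w_1-w+\varepsilon$ and with $d\xi$, $dw$ exchanged. Letting $\varepsilon\to\sqrt J$ proves the first inequality.

An iterated integral of order three with at least two factors $dz$ is then at most $C\varphi(J)^2\leq C\sqrt J$ in absolute value, both on $X$ and on the broken line. Consider one with at most one such factor. It has the same value on the broken line as on the path which runs first through $w(\cdot)$, then through $z(\cdot)$, then through $\xi(\cdot)$. This value and the value on $X$ are the masses of two subsets of $[0,1]^3$ for the same product measure. Up to a null set, the two subsets differ only at triples where a factor $d\xi$ has an earlier time than a factor $dz$ or $dw$, or a factor $dz$ has an earlier time than a factor $dw$. The difference is thus bounded by
$$C\Big(\int\xi\,dw+\int\xi\,|dz|+\int(w_1-w)\,|dz|\Big).$$
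By Cauchy--Schwarz, the last two integrals are at most $(J\int\xi\,d\xi)^{1/2}$ and $(J\int(w_1-w)\,dw)^{1/2}$. This proves the second inequality.
\end{proof}

We need two standard facts. By Hoffman's theorem \cite{ho}, the distance of a point from a nonempty polyhedron is at most a constant times the largest violation of the linear constraints that define it. Next, a nonnegative semialgebraic function of $\delta>0$ either vanishes near $0$, or is asymptotic to $c\delta^\gamma$ as $\delta\to0+$ for some rational $\gamma$, see \cite{bcr}. We apply them to the polyhedron and the semialgebraic function
$$\mathcal N=\{Y:\Lambda Y=0,\ \xi\geq0,\ w\geq0,\ \xi+w\leq1\},\qquad\psi(\delta)=\max\{-G(Y):Y\in\mathcal N,\ |z|\leq\delta\}.$$
Note that $0\in\mathcal N$, so $\psi\geq0$.

\begin{prop}\label{proplog}
Suppose that $m\geq2$, that $Q$ has the form (\ref{eqswitch}) and that (\ref{eqH}) holds. If $\psi(\delta)\asymp\delta$, then $\Phi(t)\asymp t^2|\log t|$. Otherwise $\Phi(t)=O(t^2)$.
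\end{prop}
\begin{proof}
The duration of an admissible path is comparable to $\xi_1+w_1$. By (\ref{eqscaling}), we may prove the upper bounds for paths with $\xi_1+w_1\leq1$, and the lower bound using paths with $\xi_1+w_1\leq2$.

1. If $Y\in\mathcal N$ and $z=0$, the broken line is admissible and $Q$ vanishes on it, so $G(Y)\geq0$. Every $Y\in\mathcal N$ is within $C|z|$ of $\mathcal N\cap\{z=0\}$. Hence $\psi(\delta)\leq C\delta$ on bounded intervals. It follows that either $\psi(\delta)\asymp\delta$, or $\psi(\delta)\leq C\delta^\gamma$ on bounded intervals for some $\gamma>1$.

2. Let $X$ be admissible with $\xi_1+w_1\leq1$. Its end point is within $C|\Lambda X(1)|\leq C\sqrt Q$ of $\mathcal N$. Since $J\leq Q/E$ and $\varphi,\psi$ are nondecreasing, Lemma \ref{lemlog} gives
$$-R\leq C\sqrt Q+\psi(C\varphi(Q)).$$
If $\psi(\delta)\leq C\delta^\gamma$ with $\gamma>1$, then $-R\leq C\sqrt Q$ and $\Phi(t)=O(t^2)$. In any case $-R\leq C\varphi(Q)$. Considering separately $Q\leq t^2$ and $Q>t^2$, we obtain $\Phi(t)\leq Ct^2|\log t|$.

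3. Suppose that $\psi(\delta)\geq c_0\delta$ for small $\delta$, with $c_0>0$. Put $\lambda=|\log t|$ and $\delta=\varepsilon t\lambda$, where $\varepsilon=c_0/(4E)$. Choose $\bar Y=(\bar\xi,\bar z,\bar w)\in\mathcal N$ with $|\bar z|\leq\delta$ and $G(\bar Y)\leq-c_0\delta$. As $G$ is cubic, $|\bar Y|\geq c\delta^{1/3}$. So $\max\{\bar\xi,\bar w\}\geq\sqrt t$ for small $t$.

Assume that $\bar\xi\geq\sqrt t$. Let $X$ follow the $w$ axis up to $\bar w$. Then let $\xi$ increase from $0$ to $\bar\xi$, with
$$\frac{dz}{d\xi}=\frac{2\bar z}{\lambda\xi}\ \mbox{ if }t\leq\xi\leq\sqrt t,\qquad\frac{dz}{d\xi}=0\ \mbox{ otherwise},\qquad\frac{dw}{d\xi}=\Big|\frac{dz}{d\xi}\Big|^2.$$
This path is admissible, and
\begin{equation}\label{eqlogpath}
|X(1)-\bar Y|\leq\frac{4|\bar z|^2}{\lambda^2t}\leq4\varepsilon^2t,\qquad J=\frac{2|\bar z|^2}\lambda\leq2\varepsilon^2t^2\lambda.
\end{equation}
If instead $\bar w\geq\sqrt t$, we exchange $\xi$ and $w$ in the construction and then reverse time. This again gives (\ref{eqlogpath}). From (\ref{eqlogpath}) and Lemma \ref{lemlog},
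$$Q(X)\leq2E\varepsilon^2t^2\lambda+Ct^2,\qquad R(X)\leq-c_0\varepsilon t\lambda+Ct\sqrt\lambda.$$
Therefore $-Q(X)-tR(X)\geq\frac12c_0\varepsilon t^2\lambda-Ct^2\sqrt\lambda$, which is the lower bound.
\end{proof}

We can now classify the moduli of continuity.

\begin{thm}\label{thmmain}
Let $\sigma_0,\dots,\sigma_m$ be of class $C^3$ and let $A$ be the Euclidean unit ball. Let $u\in C^4(\R^n)$, $u(\bar x)=0$, $\nabla u(\bar x)\neq0$. Then exactly one of the following six alternatives holds:
$$\omega(r)\asymp r,\quad\omega(r)\asymp r^{1/2},\quad\omega(r)\asymp r^{1/3},\quad\omega(r)\asymp r^{3/10},\quad\omega(r)\asymp\Big(\frac r{|\log r|}\Big)^{1/4},$$
or $\omega(r)\geq cr^{1/4}$ for some $c>0$ and all small $r>0$.
\end{thm}
\begin{proof}
If $L\equiv0$ and (\ref{eqH}) holds, then (\ref{eqphi}) and Propositions \ref{propstructure}, \ref{propsphere} and \ref{proplog} show that $D(t)\asymp t^{10/3}$, or $D(t)\asymp t^4|\log t|$, or $D(t)=O(t^4)$. Proposition \ref{propeasy} covers the other cases. Lemma \ref{lemdepth} turns these estimates into the stated alternatives, which exclude each other.
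\end{proof}

\begin{cor}\label{corspectrum}
Under the assumptions of Theorem \ref{thmmain}, estimate (\ref{eqholder}) with some $s>1/4$ implies (\ref{eqholder}) with $s=3/10$, and (\ref{eqholder}) with some $s>3/10$ implies (\ref{eqholder}) with $s=1/3$. The optimal exponents that occur are exactly the numbers in (\ref{eqspectrum}). Each modulus in (\ref{eqlist}), and each $r^s$ with $0<s\leq1/4$, occurs with $n=4$, $m=2$, polynomial vector fields of degree at most two and a polynomial $u$.
\end{cor}
\begin{proof}
Combine Theorem \ref{thmmain} with Examples \ref{exint}--\ref{exreal} below.
\end{proof}

\begin{rem}
The last alternative of Theorem \ref{thmmain} includes the case of a target which is not small time locally attainable at $\bar x$. By (\ref{eqtaylor}), the alternative that holds is determined by the numbers $H_{i_1}\cdots H_{i_k}u(\bar x)$ with $k\leq3$.
\end{rem}

\section{Other control sets}

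A quadratic polynomial which is not identically zero on a circle vanishes on it to order at most four. On any other smooth oval, some quadratic polynomial is nonnegative and vanishes to order six at least. This is a classical fact on osculating conics, see \cite{tu}. We prove the version that we need.

\begin{lem}\label{lemconic}
Let $A'\subset\R^2$ be a convex body whose boundary is of class $C^\infty$, has positive curvature and is not an ellipse. There are a smooth parametrisation $\gamma$ of $\partial A'$, a quadratic polynomial $q$ and an affine function $\ell$ such that $q\geq0$ on $A'$, $\ell\geq0$ on $A'\cap\{q=0\}$, and
$$q(\gamma(\theta))\leq C\theta^6,\qquad\ell(\gamma(\theta))\leq-c\theta\qquad\mbox{for small }\theta>0.$$
\end{lem}
\begin{proof}
Let $\gamma:\R\to\partial A'$ be the periodic parametrisation by affine arc length. Thus $\det(\gamma',\gamma'')=1$ and $\gamma'''=-k\gamma'$, where $k$ is the affine curvature. The function $k$ is not constant, because the curve is closed and is not an ellipse. Let $k_0=\min k$ and let $I$ be a connected component of $\{k=k_0\}$. It is a point or a compact interval shorter than the period. We shift the parameter so that $\max I=0$.

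For $p\in A'$ write $p-\gamma=x\gamma'+y\gamma''$, where $x,y$ are periodic functions of the parameter. By strict convexity $y(s)=\det(\gamma'(s),p-\gamma(s))\geq0$, with equality only if $p=\gamma(s)$. Differentiating gives $y'=-x$ and $y''=1-ky$. Consequently
$$g:=2y-(y')^2-k_0y^2\qquad\mbox{satisfies}\qquad g'=2(k-k_0)yy'.$$
We set $q(p)=g(0)$. This is a quadratic polynomial, since $y(0)$ and $y'(0)$ are affine in $p$.

If $y'(0)=0$ and $y''(0)\geq0$, let $s_1=0$. Otherwise move from $0$ in a direction in which $y$ strictly decreases, and let $s_1\neq0$ be the first zero of $y'$ that is met. In both cases $y'(s_1)=0$ and $y''(s_1)\geq0$. Hence $k_0y(s_1)\leq k(s_1)y(s_1)\leq1$, and so $g(s_1)\geq y(s_1)$. It follows that
$$q(p)\geq y(s_1)+\int_{s_1}^02(k-k_0)yy'\,ds.$$
Both terms are nonnegative, because $y$ increases on the way from $s_1$ to $0$. So $q(p)\geq0$. If $q(p)=0$, then $p=\gamma(s_1)$ and $k=k_0$ between $s_1$ and $0$, that is $p\in\gamma(I)$.

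For $p=\gamma(\theta)$ we have $y(\theta)=y'(\theta)=g(\theta)=0$. On $[0,\theta]$ we then have $y=O(\theta^2)$ and $y'=O(\theta)$. Also $k-k_0=O(\theta^2)$ there, since $k$ has a minimum at $0$. Integrating $g'$ gives $q(\gamma(\theta))=O(\theta^6)$.

Finally fix a small $\theta_0>0$ such that $\gamma((0,\theta_0])$ does not meet $\gamma(I)$. Let $\ell$ vanish on the chord from $\gamma(0)$ to $\gamma(\theta_0)$ and be negative on $\gamma((0,\theta_0))$. Then $\ell\geq0$ on $\gamma(I)$. The chord is transversal to the curve, so $\ell(\gamma(\theta))\leq-c\theta$ for small $\theta>0$.
\end{proof}

\begin{thm}\label{thmrigid}
Let $m\geq2$ and let $A\subset\R^m$ be a convex body with $C^\infty$ boundary of positive Gauss curvature. The following are equivalent.

\noindent(i) $A$ is an ellipsoid.

\noindent(ii) For every $n$, every system (\ref{eqsys}) with $C^3$ vector fields and control set $A$, and every $u\in C^4(\R^n)$ with $u(\bar x)=0$, $\nabla u(\bar x)\neq0$, estimate (\ref{eqholder}) with some $s>3/10$ implies (\ref{eqholder}) with $s=1/3$.

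If $A$ is not an ellipsoid, there are constant vector fields in $\R^4$ and a cubic polynomial $u$ for which (\ref{eqholder}) holds with $s=5/16$ and fails with $s=1/3$.
\end{thm}
\begin{proof}
An affine change of the control maps an ellipsoid to the unit ball and preserves the form of (\ref{eqsys}). So (i) implies (ii) by Theorem \ref{thmmain}. Since $5/16>3/10$, it remains to prove the last assertion.

The support function of the orthogonal projection of $A$ on a plane is the restriction to that plane of the support function of $A$. In particular each such projection has a smooth boundary with positive curvature, see \cite[Section 2.5]{sc}. Suppose that all of them are ellipses. Then the odd part of the support function of $A$ is linear on each plane, hence linear. The square of its even part satisfies the parallelogram law, hence is a positive definite quadratic form. This would make $A$ an ellipsoid. There is therefore a linear map $\pi:\R^m\to\R^2$ such that Lemma \ref{lemconic} applies to $A'=\pi A$.

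With states $(\tau,\zeta,y)\in\R\times\R^2\times\R$ and $\bar x=0$, consider
$$\dot\tau=1,\quad\dot\zeta=\pi a,\quad\dot y=0,\qquad u=y+\tau^2q(\zeta/\tau)+\tau^3\ell(\zeta/\tau).$$
The function $u$ is a cubic polynomial and $\nabla u(0)\neq0$. Along the trajectories from the origin, the values of $-u$ at time $t$ are the numbers
$$t^3\big(-q(p)/t-\ell(p)\big),\qquad p\in A'.$$
By compactness, the maximum of the bracket tends to $\max\{-\ell(p):p\in A',\ q(p)=0\}\leq0$ as $t\to0+$. Thus $D(t)=o(t^3)$. The choice $p=\gamma(\varepsilon t^{1/5})$, with $\varepsilon>0$ small, gives $D(t)\geq ct^{16/5}$. By Lemma \ref{lemdepth}, $\omega(r)\leq Cr^{5/16}$ and $\omega(r)/r^{1/3}\to+\infty$.
\end{proof}

\section{Examples}

In all the examples $A$ is the unit disc, the state is $(\xi,z,w,y)\in\R^4$ and $\bar x=0$. The first three equations are
$$\dot\xi=\frac{1+a^1}2,\qquad\dot z=\frac{a^2}2,\qquad\dot w=\frac{1-a^1}2.$$
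Starting from the origin, $(\xi,z,w)$ is therefore an arbitrary admissible path, and $\xi+w$ is the elapsed time. We specify the last equation and $u$, and estimate $D$. The estimate of $\omega$ then follows from Lemma \ref{lemdepth}.

\begin{exa}\label{exint}(Integer orders)
Let $\dot y=0$ and $u=y-\xi^k$, with $k\geq1$ an integer. Then $D(t)=t^k$ and $\omega(r)\asymp r^{1/k}$.
\end{exa}

\begin{exa}\label{ex310}(The exponent $3/10$)
Let $\dot y=0$ and $u=y+w^2-\xi^2z$. Since $z^2\leq\xi w$, up to time $t$ we have
$$-u\leq t^{5/2}w^{1/2}-w^2\leq Ct^{10/3}.$$
The constant control $(\cos\theta,\sin\theta)$ with $\theta=t^{1/3}$ gives $-u=(\frac12-\frac1{16}+o(1))t^{10/3}$ at time $t$. Hence $\omega(r)\asymp r^{3/10}$.

No switch is needed here, but the control must depend on the time available. Indeed, for a fixed admissible path $X$, the value of $u$ at the end of $tX$ is $t^2w_1^2-t^3\xi_1^2z_1$. This is nonnegative for small $t$, because $w_1=0$ implies $z_1=0$. So $u$ has no decrease rate of any order in the sense of \cite[Definition 2.7]{so2}, although the target is small time locally attainable.
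\end{exa}

\begin{exa}\label{exlog}(The logarithmic modulus)
Let $\dot y=\xi\dot w$ and $u=y-\xi^2z$. Then $L\equiv0$, $Q=J$ and $R=-\xi_1^2z_1$. By Lemma \ref{lemlog}, $J=0$ implies $z_1=0$, so (\ref{eqH}) holds. We have $\Lambda=0$, $G=-\xi^2z$ and $\psi(\delta)=\delta$. Proposition \ref{proplog} gives $D(t)\asymp t^4|\log t|$, and $\omega(r)\asymp(r/|\log r|)^{1/4}$.
\end{exa}

\begin{exa}\label{exreal}(The remaining exponents below $1/4$)
Let $p>4$ be a real number which is not an integer, and let $k=\lfloor p\rfloor-1\geq3$. Then $k+1<p<2k-1$, so there is $\beta\in(0,1)$ such that
$$p=3+\frac{2(k-2)}{2-\beta}.$$
With $\nu=1/2-\beta$, we take
$$\dot y=\xi^2\dot w-2\nu\xi z\dot z+\nu^2z^2\dot\xi,\qquad u=y-\xi^kz.$$
We show that $D(t)\asymp t^p$, and hence $\omega(r)\asymp r^{1/p}$.

For the upper bound, consider a trajectory from the origin of duration at most $t$, ending at $(\xi_1,z_1,w_1,y_1)$. By density we may assume that $a^1$ stays away from $-1$. Then $z$ is a Lipschitz function of $\xi\in[0,\xi_1]$ and $dw\geq(z')^2d\xi$. Therefore
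$$|z(\xi)|\leq\sqrt{t\xi},\qquad y_1\geq\int_0^{\xi_1}(\xi z'-\nu z)^2d\xi.$$
For $0<\delta<\xi_1$, integrate $(\xi^{-\nu}z)'=\xi^{-\nu-1}(\xi z'-\nu z)$ from $\delta$ to $\xi_1$ and apply Cauchy--Schwarz. This gives
$$\xi_1^{-\nu}|z_1|\leq\delta^\beta t^{1/2}+C\delta^{\beta-1}y_1^{1/2}.$$
The inequality also holds for $\delta\geq\xi_1$, by the first term alone. Write $y_1=t^3\theta^2$ with $\theta\geq0$, and choose $\delta=t\theta$, or let $\delta\to0$ if $\theta=0$. As $\xi_1\leq t$, we get $\xi_1^k|z_1|\leq Ct^{k+1}\theta^\beta$. Thus
$$-u\leq Ct^{k+1}\theta^\beta-t^3\theta^2\leq Ct^p.$$

For the lower bound, let $t<1$ and $\theta=\frac12t^{(k-2)/(2-\beta)}$. Let $\xi$ run through $[0,t]$, with $dw=(z')^2d\xi$ and
$$z(\xi)=\theta^{-1/2}\xi\quad\mbox{on }[0,t\theta],\qquad z(\xi)=t\theta^\beta(\xi/t)^\nu\quad\mbox{on }[t\theta,t].$$
The two expressions agree at $\xi=t\theta$, and the path is admissible. A direct integration gives $w_1\leq t+\nu^2t/(2\beta)$, so its duration is at most $Ct$. Since $\xi z'=\nu z$ on the second interval,
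$$y_1=\frac{(1-\nu)^2}3\,t^3\theta^2\leq t^3\theta^2.$$
We conclude that $D(Ct)\geq t^{k+1}\theta^\beta-t^3\theta^2=(2^{-\beta}-2^{-2})\,t^p$.
\end{exa}

\end{document}
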